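\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newcommand{\mof}{\mathscr F}
\newcommand{\Ln}{\mathbb L_2^n}
\newcommand{\CC}{\mathbb C}
\newcommand{\PP}{\mathbb P}
\newtheorem{thm}{Theorem}
\newtheorem{col}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}

\begin{document}
\begin{center}
\textbf{HOW MANY HARMONICS A SENSOR NEEDS FOR MINIMAX OBSERVATION OF ALL STATIONARY LINEAR PERIODIC BOUNDARY VALUE PROBLEMS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\textbf{Abstract.} Zhuk, Demidenko and Nakonechniy found when the minimax estimation error is finite for a periodic boundary value problem $\dot x-Ax=Bf$ of order $n$ with observation $y=H(t)x+\eta$. Their condition involves both $A$ and $H$. We ask how far it can be made independent of $A$ when $H$ is a trigonometric polynomial matrix with $m<n$ rows and degree $d$. If $4md<(n-m)(n-m+1)$, then for every $H$ there are a constant $A$ and a functional with infinite minimax error. An explicit sensor shows that the threshold $n^2/(4m)$ is asymptotically sharp as $n/m\to\infty$. For $m=1$ we also find two exact thresholds. When $B=0$, the error can be bounded uniformly over constant $A$ iff $d\ge n(n-1)/2$. Without the boundary condition, the least degree of an algebraic polynomial row that makes every constant $A$ observable is $\lfloor n^2/2\rfloor$. Finally, if $A(t)$ ranges over trigonometric polynomials of degree $e$, the least sensor degree has order $(e+1)n^2/m$, provided $n\ge3$ and $m\le n/2$.

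\section*{Problem statement}

Consider the real boundary value problem (BVP) and the observation
\begin{gather}
\dot x(t)-A(t)x(t)=B(t)f(t),\qquad x(0)=x(2\pi),\label{bvp}\\
y(t)=H(t)x(t)+\eta(t),\qquad 0\le t\le2\pi.\notag
\end{gather}
Here $x(t)\in\mathbb R^n$, $y(t)\in\mathbb R^m$, $1\le m<n$, and the matrices $A,B,H$ are continuous. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $\mathbb L_2(0,2\pi)$, a prime for transposition, $E$ for the identity matrix and $M$ for expectation. As in \cite{ZDN}, the input satisfies $\|f\|\le1$, and the noise is a mean-square continuous process with $M\eta=0$ and $M\|\eta\|^2\le1$. The minimax error for $\ell\in\Ln$ is
\begin{equation}\label{err}
\begin{split}
\hat\sigma(\ell)&=\inf_{u\in\mathbb L_2^m}\ \sup_{x,\eta}M[\langle\ell,x\rangle-\langle u,y\rangle]^2\\
&=\inf_{u\in\mathbb L_2^m}\Big\{\sup_x\langle\ell-H'u,x\rangle^2+\|u\|^2\Big\},
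\end{split}
\end{equation}
where $x$ runs over all solutions of \eqref{bvp} with $\|f\|\le1$. Put $\mof=\{\ell:\hat\sigma(\ell)<\infty\}$.

Call $\psi\not\equiv0$ a \emph{hidden mode} if $\dot\psi=A\psi$, $\psi(0)=\psi(2\pi)$ and $H\psi\equiv0$. By the criterion of \cite{ZDN}, $\mof=\Ln$ iff there is no hidden mode. A hidden mode defeats nonlinear estimates as well (Lemma~\ref{l1}). Example 1 of \cite{ZDN} is a stationary oscillator with a mode hidden from a sensor built from $\cos t$ and $\sin t$. We ask how many harmonics are needed to rule this out for all $A$ at once. Only the sensor is fixed in advance; the estimate $u$ may depend on $A$ and $B$.

\begin{dfn}
A \emph{sensor of degree $d$} is an $m\times n$ matrix $H$ of real trigonometric polynomials of degree at most $d$. It is \emph{$e$-universal} if $\mof=\Ln$ for every $A$ whose entries are real trigonometric polynomials of degree at most $e$. The least degree of an $e$-universal sensor is denoted by $d_e(n,m)$. For $e=0$, that is, for constant $A$, we say \emph{universal}.
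\end{dfn}

\begin{thm}\label{t1}
Let $1\le m<n$.

\textup{(i)} If $4md<(n-m)(n-m+1)$, then for every sensor of degree $d$ there is a constant real matrix $A$ with $e^{2\pi A}=E$ that has a hidden mode.

\textup{(ii)} Put
\[
d=\Big\lceil\frac{(n-1)(n+m+1)}{4m}\Big\rceil,\qquad
o_\nu=\sum_{j\ge1,\ \nu+jm\le n}(\nu+jm)\quad(1\le\nu\le n).
\]
The following is a universal sensor of degree $d$:
\[
H_{i\nu}(t)=\begin{cases}\sin^{o_\nu}(t/2)\cos^{2d-o_\nu}(t/2),&\nu\equiv i\pmod m,\\0,&\text{otherwise.}\end{cases}
\]
Consequently $d_0(n,m)\sim n^2/(4m)$ as $n/m\to\infty$.
\end{thm}

For instance, $H=(1,\cos t,\sin t)$ detects all modes of $A=0$. It misses the mode $(-1,\cos t,\sin t)'$ of the system $\dot x_1=0$, $\dot x_2=-x_3$, $\dot x_3=x_2$. By part (i), every row of length three and degree one fails for some constant $A$.

If $A$ is known beforehand, one row of degree $\lfloor n/2\rfloor$ is enough. Indeed, take a fundamental matrix $\Phi$ and distinct $t_1,\dots,t_n\in[0,2\pi)$, and interpolate so that $H(t_j)$ is the $j$-th row of $\Phi(t_j)^{-1}$. Thus for $n=100$ any given system can be observed with degree $50$, whereas $2475\le d_0(100,1)\le2525$.

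\begin{col}\label{c1}
For $n\ge2$ we have $n(n-1)/4\le d_0(n,1)\le n(n+1)/4$. If $d\ge1$ and $k$ is the largest integer with $k(k+1)\le4d$, then the largest order $n$ admitting a universal one-row sensor of degree $d$ is $k$ or $k+1$.
\end{col}

To bound the error independently of $A$, one needs about twice as many harmonics.

\begin{thm}\label{t2}
Let $m=1$, $n\ge2$ and $B=0$. A sensor of degree $d$ with
\[
\sup_{A\in\mathbb R^{n\times n}}\ \sup_{\|\ell\|\le1}\hat\sigma(\ell)<\infty
\]
exists iff $d\ge n(n-1)/2$. This inequality is necessary for every other $B$ too.
\end{thm}

If the boundary condition is dropped from \eqref{bvp}, then $\mof=\Ln$ means ordinary observability. For sensors that are polynomial in $t$, the method of Theorem~\ref{t1} then gives the exact answer.

\begin{thm}\label{t3}
Let $n\ge2$. The least degree of a $1\times n$ row $H(t)$ of real algebraic polynomials such that $H(t)e^{At}x_0\not\equiv0$ for all $A\in\mathbb R^{n\times n}$ and all $x_0\ne0$ equals $\lfloor n^2/2\rfloor$.
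\end{thm}

Optimal rows for $n=3,4,5$ are $(1,t^2,t^4)$, $(1,t^4,t^6,t^8)$ and $(1,t^3,t^6,t^9,t^{12})$.

We now return to the periodic BVP and let $A$ depend on time.

\begin{thm}\label{t4}
If $m\ge1$, $n-m\ge2$ and $e\ge0$, then
\[
\frac{(2e+1)(n-m)^2}{16m}\le d_e(n,m)\le\Big\lceil\frac{(e+1)n^2}{m}\Big\rceil .
\]
In particular, for $n-m\ge2$ no sensor of finite degree gives $\mof=\Ln$ for all continuous $A(t)$.
\end{thm}

\textbf{Example 1.} The assumption $n-m\ge2$ cannot be removed. Let $m=n-1$ and
\[
H(t)x=\big((1+\cos t)x_1+x_2\sin t,\ x_3,\ \dots,\ x_n\big)'.
\]
A hidden mode must have the form $\alpha(t)(-\sin\frac t2,\cos\frac t2,0,\dots,0)'$ with $\alpha$ continuous. The boundary condition gives $\alpha(2\pi)=-\alpha(0)$. So the mode vanishes somewhere, like any section of a M\"obius band, and by uniqueness it vanishes identically. This sensor of degree one therefore gives $\mof=\Ln$ for every continuous $A(t)$.

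\medskip
The closest earlier results concern a given system. This is true of \cite{ZDN} and of the later minimax theory of uniquely solvable periodic problems \cite{NP}. It is also true of the classical formula for the least number of constant outputs (see \cite{Zhou}) and of Berkane's recent observability tests for time-varying outputs \cite{Ber}. Berkane names cancellation between oscillatory dynamics and the output as a remaining difficulty.

For sensors that serve all constant $A$, we know of no earlier lower bound beyond $m(2d+1)\ge n$, which comes from $A=0$. The standard parameter count for generic observations \cite{SYC,Son} gives an upper bound of about $n^2/(2m)$. We use that count for the upper bound in Theorem~\ref{t4} and claim no novelty for it. Theorem~\ref{t1} halves this bound and shows that the new constant is the true one. Its part (ii) rests on the classical bound for the multiplicity of a zero of an exponential polynomial. The main new step is Lemma~\ref{l2}. We do not determine the exact position of $d_0(n,1)$ in the interval of Corollary~\ref{c1}, nor the best constant in Theorem~\ref{t4} for $e\ge1$.

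\section*{Proofs}

We first recall the part of the criterion of \cite{ZDN} that we need.

\begin{lem}\label{l1}
If there is no hidden mode, then $\mof=\Ln$. If $\psi$ is a hidden mode, then every estimate of $\langle\psi,x\rangle$, linear or not, has infinite worst-case error. The same holds if the boundary condition is dropped both from \eqref{bvp} and from the definition of a hidden mode.
\end{lem}

\begin{proof}
Let $\mathscr N$ be the finite-dimensional space of solutions with $f=0$. By variation of constants, all solutions with $\|f\|\le1$ lie within a bounded distance of $\mathscr N$. If multiplication by $H$ is injective on $\mathscr N$, there is $u$ with $\ell-H'u\perp\mathscr N$, so \eqref{err} is finite. If $\psi$ is hidden, all states $s\psi$, $s\in\mathbb R$, are admissible and give $y=0$ when $\eta=0$, while $\langle\psi,s\psi\rangle$ is unbounded.
\end{proof}

\textbf{Binary forms.} Let $R_k$ be the space of complex homogeneous polynomials of degree $k$ in $(z_0,z_1)$, with $R_k=0$ for $k<0$. Forms are evaluated at points of $\PP^1$ through fixed representatives. We use two published results.

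\medskip\noindent\emph{Minimal bases.} Let $G$ be an $m\times n$ matrix with entries in $R_D$, and put $N=n-m$. There are columns $X_i\in R_{\mu_i}^n$, $0\le\mu_1\le\dots\le\mu_N$, which are linearly independent at every point of $\PP^1$ and satisfy
\begin{equation}\label{mb}
GX_i=0,\qquad\mu_1+\dots+\mu_N\le mD.
\end{equation}
These are the $N$ vectors of lowest degree in a minimal basis of the kernel \cite{For}, written homogeneously. The inequality follows from the index sum theorem \cite[Theorem 6.5]{DDM}.

\medskip\noindent\emph{Sylvester's theorem} \cite[\S1.3]{IK}. For a nonzero functional $c\in R_L^*$, let $I(c)$ be the ideal whose part of degree $k$ is $\{g\in R_k:c(gR_{L-k})=0\}$. It is generated by two coprime forms of degrees $\rho_1,\rho_2$, where
\[
1\le\rho_1\le\rho_2,\qquad\rho_1+\rho_2=L+2.
\]
In particular, the first generator divides every form in $I(c)$ of degree less than $\rho_2$. For $s\ge1$, the set $\Sigma_s=\{[c]\in\PP^L:\rho_1\le s\}$ is the $s$-th secant variety of the rational normal curve. It is closed and has dimension $\min(2s-1,L)$.

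\medskip
For any pointwise independent columns $X_i\in R_{\mu_i}^n$ with $\mu_1\le\dots\le\mu_N$, and any $r\ge1$, put
\[
S_r=\Big\{\sum_{i=1}^Nq_iX_i:\ q_i\in R_{r-1-\mu_i}\Big\}\subset R_{r-1}^n .
\]
Call $x\in R_{r-1}^n$ \emph{full} if its components span $R_{r-1}$. More generally, call it \emph{$e$-full} if $R_{2e}x_1+\dots+R_{2e}x_n=R_{r-1+2e}$. Full vectors in the kernel of a sensor will give hidden modes. The next two lemmas show that they can be avoided only if the degrees $\mu_i$ are large.

\begin{lem}\label{l2}
Let $N\ge1$, $\mu_1\ge1$ and $r\in\{N,N+1\}$. If $S_r$ has no full element, then there is an integer $w$ with $0\le w<N$ and
\begin{equation}\label{key}
2\mu_{w+1}\ge r+w+1.
\end{equation}
\end{lem}

\begin{proof}
\emph{Step 1.} Let $c\in R_{r-1}^*$ act on vectors componentwise, and put
\[
W_c=c(S_r)\subset\CC^n,\qquad Z_w=\{[c]\in\PP^{r-1}:\dim W_c\le w\}.
\]
The sets $Z_w$ are defined by minors, so they are Zariski closed. Since no element is full, every $x\in S_r$ satisfies $c(x)=0$ for some $c\ne0$. The pairs $([c],x)$ with $x\in S_r$, $c(x)=0$ and $\dim W_c=w$ form a constructible set. If nonempty, it has dimension at most $\dim Z_w+\dim S_r-w$. The projections of these finitely many sets cover $S_r$. Hence for some $w$ the set $Z_w$ is nonempty and
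\[
\dim Z_w\ge w .
\]
In particular $w\le r-1\le N$.

\emph{Step 2: the case $w<N$.} Put $s=\lceil(r-w)/2\rceil\ge1$. Then $\dim\Sigma_s\ge r-1-w$, so the projective varieties $Z_w$ and $\Sigma_s$ meet in $\PP^{r-1}$. Take $[c]$ in the intersection. Its ideal has $\rho_2\ge r+1-s$. Let $g$ be the first generator, and let $a\in\PP^1$ be a zero of $g$.

Suppose that $\mu_i\le r-s$, and let $\phi$ be a constant row annihilating $W_c$. Then $c(q\,\phi X_i)=0$ for all $q\in R_{r-1-\mu_i}$, that is, $\phi X_i\in I(c)$. Since $\mu_i<\rho_2$, the form $\phi X_i$ is divisible by $g$ and vanishes at $a$. As $\phi$ was arbitrary, $X_i(a)\in W_c$.

The vectors $X_i(a)$ are independent and $\dim W_c\le w$. So at most $w$ indices satisfy $\mu_i\le r-s$. Therefore
\[
\mu_{w+1}\ge r-s+1=\lfloor(r+w)/2\rfloor+1,
\]
which gives \eqref{key}.

\emph{Step 3: the case $w=N$.} Now $r=N+1$ and $Z_N=\PP^N$, so $\dim W_c\le N$ for every $c$. Assume that \eqref{key} fails for all indices below $N$. Then $\mu_N\le N$, and $\mu_{N-1}\le N-1$ if $N\ge2$.

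If $N=1$, the components of $X_1$ are linear forms without a common zero. Then $X_1\in S_2$ is full, a contradiction.

Let $N\ge2$, and put $K_j(a)=\operatorname{span}\{X_1(a),\dots,X_j(a)\}$ for $j\ge1$. This subspace is not constant in $a$. Otherwise $X_1\wedge\dots\wedge X_j$ would be a constant multivector times a form of positive degree, and would have a zero. So for fixed $a$ only finitely many $b$ satisfy $K_j(b)=K_j(a)$. Choose $a,b$ with $K_j(a)\ne K_j(b)$ for both $j=N-1$ and $j=N$.

For $\lambda\ne0$ let $c_\lambda(g)=g(a)+\lambda g(b)$. For $i\le N-1$ the multipliers $q_i$ have positive degree, so their values at $a$ and $b$ can be prescribed freely. Hence $W_{c_\lambda}$ contains $W=K_{N-1}(a)+K_{N-1}(b)$. Since $\dim W\ge N$, we get $W_{c_\lambda}=W$ and $\dim W=N$.

Take $q\in R_{N-\mu_N}$ with $q(a)q(b)\ne0$. Then $q(a)X_N(a)+\lambda q(b)X_N(b)\in W$ for all $\lambda\ne0$, so both $X_N(a)$ and $X_N(b)$ lie in $W$. Thus $K_N(a)=W=K_N(b)$, a contradiction.
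\end{proof}

\begin{lem}\label{l3}
\textup{(a)} If no $S_r$ with odd $r$ has a full element, then $2\sum_{i=1}^N\mu_i\ge N(N+1)$.

\textup{(b)} If no $S_r$ has a full element, then $2\sum_{i=1}^N\mu_i\ge N(N+2)$.
\end{lem}

\begin{proof}
Put $\delta=1$ in case (a) and $\delta=2$ in case (b). We use induction on $N$, the case $N=0$ being trivial. We have $\mu_1\ge1$, since otherwise $X_1\in S_1$ is full. In case (a) let $r$ be the odd one of $N$ and $N+1$. In case (b) let $r=N+1$. Lemma~\ref{l2} gives $w<N$ such that $2\mu_i\ge N+w+\delta$ for all $i>w$. The family $X_1,\dots,X_w$ inherits the hypothesis. Hence
\[
2\sum_{i=1}^N\mu_i\ge w(w+\delta)+(N-w)(N+w+\delta)=N(N+\delta).\qedhere
\]
\end{proof}

The substitution $(z_0,z_1)=(\cos\frac t2,\sin\frac t2)$ identifies real forms of degree $2k$ with real trigonometric polynomials of degree at most $k$, and it respects products. A sensor of degree $d$ thus becomes a real matrix $G$ of forms of degree $2d$.

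\begin{lem}\label{l4}
Let $G$ have real coefficients, and let $X_i$ be as in \eqref{mb}. If $S_r$ has an $e$-full element, then there is an $e$-full $x\in R_{r-1}^n$ with real coefficients and $Gx=0$. If moreover $r$ is odd and $G$ comes from a sensor $H$, then $H$ is not $e$-universal.
\end{lem}

\begin{proof}
The space $\{x\in R_{r-1}^n:Gx=0\}$ contains $S_r$ and is the complexification of its real part. A vector is $e$-full iff one of certain minors, which are polynomials in its coefficients, is nonzero. A polynomial that vanishes on a real space vanishes on its complexification. This proves the first claim.

Let $r=2k+1$ and $\psi(t)=x(\cos\frac t2,\sin\frac t2)$. Then $\psi\not\equiv0$ and $H\psi\equiv0$. By $e$-fullness, every real trigonometric polynomial of degree at most $k+e$ has the form $\sum_ja_j\psi_j$ with real trigonometric polynomials $a_j$ of degree at most $e$. Applying this to each $\dot\psi_i$ gives $A(t)$ of degree at most $e$ with $\dot\psi=A\psi$.
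\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}]
(i) By \eqref{mb}, $2\sum\mu_i\le4md<N(N+1)$. Lemmas~\ref{l3}(a) and \ref{l4} give an odd $r=2k+1$ and a real full $x$ with $Gx=0$. The corresponding trigonometric vector is $\psi=Vb$, where
\[
b(t)=(1,\cos t,\sin t,\dots,\cos kt,\sin kt)'
\]
and $V$ is a real $n\times r$ matrix of rank $r$. We have $\dot b=Jb$ for a constant $J$ with $e^{2\pi J}=E$. Let $V^+$ be a left inverse of $V$, and put $A=VJV^+$. Then $\dot\psi=A\psi$ and $H\psi\equiv0$. Also $e^{2\pi A}=E+V(e^{2\pi J}-E)V^+=E$.

(ii) The summands $p$ of $o_\nu$ lie in $[m+1,n]$ and are spaced $m$ apart. Each satisfies $mp=\int_{p-m/2}^{p+m/2}s\,ds$. Hence
\[
m\,o_\nu\le\int_{1+m/2}^{n+m/2}s\,ds=\frac{(n-1)(n+m+1)}2 .
\]
So $o_\nu\le2d$, and $H$ is a sensor of degree $d$.

Let $\psi\not\equiv0$ solve $\dot\psi=A\psi$ with $A$ constant, and let $\nu$ be the largest index with $\psi_\nu\not\equiv0$. The span of the values of $\psi$ is $A$-invariant and has dimension at most $\nu$. By the Cayley--Hamilton theorem on this span, $\psi_\nu$ solves a scalar equation with constant coefficients of order at most $\nu$. So it vanishes at $t=0$ to order at most $\nu-1$.

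Consider the component of $H\psi$ with index $i\equiv\nu\pmod m$. Its term $H_{i\nu}\psi_\nu$ vanishes at $0$ to order at most $o_\nu+\nu-1$. The terms with larger column index are identically zero. The terms with smaller column index, if any are nonzero, vanish to order at least $o_{\nu-m}=o_\nu+\nu$. Hence $H\psi\not\equiv0$, and Lemma~\ref{l1} applies.
\end{proof}

Corollary~\ref{c1} follows because $\lceil(n-1)(n+2)/4\rceil=\lfloor n(n+1)/4\rfloor$.

\begin{proof}[Proof of Theorem~\ref{t2}]
\emph{Necessity.} Let $2d\le n(n-1)-2$, and let $B$ be arbitrary. Let $b$ be the column of the $n$ functions $\cos jt,\sin jt$, $1\le j\le\lfloor n/2\rfloor$, together with $1$ if $n$ is odd. Again $\dot b=Jb$ with $J$ constant. The linear map $V\mapsto HVb$ sends $\mathbb R^{n\times n}$ into a space of dimension at most $2d+n+1<n^2$. So $HV_0b\equiv0$ for some $V_0\ne0$, and $V_0b\not\equiv0$.

For invertible $V$, the function $\psi=Vb$ is a periodic solution for $A=VJV^{-1}$. Take $\ell=\psi/\|\psi\|$. All multiples of $\psi$ are admissible states, so any $u$ with finite error satisfies $\langle u,H\psi\rangle=\|\psi\|$. By \eqref{err}, $\hat\sigma(\ell)\ge\|\psi\|^2/\|H\psi\|^2$, read as $+\infty$ if $H\psi\equiv0$. This tends to infinity as $V\to V_0$.

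\emph{Sufficiency.} Let $2d=n(n-1)$ and
\[
H_\nu(t)=\sin^{n(n-\nu)}(t/2)\cos^{n(\nu-1)}(t/2),\qquad1\le\nu\le n.
\]
Every periodic solution for a constant $A$ has the form
\begin{equation}\label{sp}
\psi=\sum_{k\in K}v_ke^{\mathrm ikt},\qquad K\subset\mathbb Z,\quad|K|\le n,\quad v_k\in\CC^n.
\end{equation}
For any function of the form \eqref{sp}, each nonzero component vanishes at $0$ to order less than $n$. So the nonzero terms $H_\nu\psi_\nu$ have distinct orders at $0$, and $H\psi\equiv0$ implies $\psi\equiv0$. Thus for each $K$ there is $\gamma_K>0$ with $\|H\psi\|\ge\gamma_K\|\psi\|$. The same constant serves all translates of $K$.

Split $K$ wherever consecutive elements differ by more than $2d$. The resulting parts of $\psi$ are orthogonal, and so are their products with $H$. Up to translation, only finitely many frequency sets occur as parts. Hence one constant $\gamma>0$ serves all $K$.

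When $B=0$, every state is a periodic solution of the homogeneous equation. For $\|\ell\|\le1$, the functional $H\psi\mapsto\langle\ell,\psi\rangle$ on the outputs of these solutions has norm at most $1/\gamma$. Taking its representer as $u$ in \eqref{err} gives $\hat\sigma(\ell)\le\gamma^{-2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t3}]
\emph{Lower bound.} Let $H$ have degree at most $D<\lfloor n^2/2\rfloor$, and write $H(t)=G(1,t)$ with $G$ homogeneous of degree $D$. Here $N=n-1$ and $2D<n^2-1=N(N+2)$. By \eqref{mb} and Lemmas~\ref{l3}(b) and \ref{l4}, there is a real full $x\in R_{r-1}^n$ with $Gx=0$ for some $r$. Then $\psi(t)=x(1,t)$ equals $Vb(t)$, where $b=(1,t,\dots,t^{r-1})'$ and $V$ has rank $r$. Since $\dot b=Jb$ with $J$ constant, $\psi$ solves $\dot\psi=VJV^+\psi$. Also $\psi\not\equiv0$ and $H\psi\equiv0$.

\emph{Upper bound.} Call $p(t)=\sum_{k<r}w_kt^k$ a \emph{chain} if $r\ge1$ and $w_0,\dots,w_{r-1}\in\CC^n$ are linearly independent. A chain has degree less than $n$.

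Suppose that $H(t)e^{At}x_0\equiv0$ with $x_0\ne0$, and decompose $x_0$ into generalized eigenvectors $v_\lambda$ of $A$. Distinct exponentials are independent over the polynomials, so $H(t)e^{(A-\lambda E)t}v_\lambda\equiv0$ for every $\lambda$. If $v_\lambda\ne0$, then $e^{(A-\lambda E)t}v_\lambda$ is a chain. It therefore suffices to find a row that annihilates no chain.

For $n=2\mu-1$, $\mu\ge1$, take $H=(1,t^\mu,\dots,t^{(n-1)\mu})$, of degree $(n^2-1)/2$. Let $p$ be a chain with $Hp\equiv0$; its degree is at most $2\mu-2$. If $r\ge\mu$, the coefficient of $t^{\nu\mu-1}$ in $Hp$ is the $\nu$-th component of $w_{\mu-1}$. Then $w_{\mu-1}=0$, which is impossible. If $r<\mu$, the polynomials $t^{(\nu-1)\mu}p_\nu$ have no monomials in common. Then $p=0$, which is also impossible.

For even $n$, take $H=(1,t^n\tilde H)$, where $\tilde H$ is the row just constructed for $n-1$. Its degree is $n+n(n-2)/2=n^2/2$. If $p$ is a chain with $Hp\equiv0$, then $t^n$ divides $p_1$, so $p_1=0$. The remaining components form a chain in $\CC^{n-1}$ annihilated by $\tilde H$, a contradiction.
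\end{proof}

\begin{proof}[Proof of Theorem~\ref{t4}]
Put $\tau=2e+1$.

\emph{Lower bound.} Let $H$ be $e$-universal of degree $d$, and take $X_i$ from \eqref{mb} with $D=2d$. By Lemma~\ref{l4}, no $S_r$ with odd $r$ has an $e$-full element. We show that
\begin{equation}\label{two}
\mu_2\ge\tau,\qquad2\mu_j>(j-2)\tau\quad(2\le j\le N).
\end{equation}

Suppose that $\mu_2\le2e$. The vector $x=z_0^{2e-\mu_1}X_1+z_1^{2e-\mu_2}X_2\in S_\tau$ has no zero on $\PP^1$. So the span of its components contains two nonzero forms $g_1,g_2\in R_{2e}$ without a common zero. Then $R_{2e}g_1+R_{2e}g_2$ has dimension $2\tau-1=\dim R_{4e}$. Hence $x$ is $e$-full, a contradiction.

Suppose next that $j\ge2$ and $2\mu_j\le(j-2)\tau$. Put $r=2\mu_j+\tau$, which is odd, and
\[
L=r-1+2e=2\mu_j+4e<j\tau .
\]
For $0\ne c\in R_L^*$, consider the bilinear form $(\phi,x)\mapsto c(\phi x)$, where $\phi$ is a row with entries in $R_{2e}$ and $x\in S_r$. If $\phi$ lies in its left kernel, then $\phi X_i\in I(c)$ for $i\le j$. These forms have degree at most $2e+\mu_j=L/2<\rho_2$, so they are divisible by the first generator $g$ of $I(c)$.

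Choose a divisor $g_0$ of $g$ of degree $\kappa=\min(\rho_1,\tau)$. By Hermite interpolation, the jets of $\phi$ at the zeros of $g_0$, counted with multiplicity, can be prescribed freely. The matrix $(X_1,\dots,X_j)$ has a holomorphic left inverse near each of these zeros. So the conditions $g_0\mid\phi X_i$, $i\le j$, are $j\kappa$ independent linear conditions on $\phi$. The bilinear form therefore has rank at least $j\kappa$, and its right kernel has codimension at least $j\min(\rho_1,\tau)$ in $S_r$.

The points $[c]$ with a given $\rho_1$ form a set of dimension at most
\[
\min(2\rho_1-1,L)<j\min(\rho_1,\tau).
\]
Hence the right kernels do not cover $S_r$. A vector outside all of them is $e$-full, a contradiction. This proves \eqref{two}.

By \eqref{two}, $\mu_j\ge\max(\tau,(j-2)\tau/2)\ge j\tau/4$ for $2\le j\le N$. Since $N\ge2$,
\[
2md\ge\sum_{j=2}^N\frac{j\tau}4\ge\frac{\tau N^2}8 .
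\]

\emph{Upper bound.} The pairs $\theta=(A,x_0)$, with $A$ of degree at most $e$ and $|x_0|=1$, form a manifold of dimension $\tau n^2+n-1$. The solution $\psi(t;\theta)$ of $\dot\psi=A\psi$, $\psi(0)=x_0$, is smooth in $\theta$ and never zero. Let $d=\lceil(e+1)n^2/m\rceil$, and fix distinct $t_0,\dots,t_{2d}\in[0,2\pi)$. By trigonometric interpolation, the map
\[
(H,\theta)\mapsto\big(H(t_k)\psi(t_k;\theta)\big)_{k=0}^{2d}
\]
is linear and surjective in $H$ for each $\theta$. So its zero set is a submanifold of codimension $m(2d+1)>\tau n^2+n-1$. The projection of this set to the space of sensors has measure zero. Every sensor outside the projection is $e$-universal.
\end{proof}

\end{document}
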